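\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\N}{\mathcal N}
\newcommand{\sA}{\mathsf A}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\graph}{graph}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Decreasing impatience and Bellman's principle\\ for multiobjective costs with non-constant discount}
\author{Claude}
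\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiobjective Lagrangian depending on the velocity is minimized under a non-constant discount. Although optimal plans are time-inconsistent, the set-valued value function satisfies an exact Bellman principle, with an explicit effective Lagrangian, whenever all objectives are discounted exponentially along one concave clock. For a common nonincreasing discount function this means log-convexity, and it includes hyperbolic discounting. The condition is necessary: for every other continuous discount there are smooth data for which the value function at a later time does not determine it at an earlier time. For $C^1$ discounts the value function solves a local Hamilton-Jacobi equation, and the same condition is equivalent to uniqueness for all data. The classification is extended to fully actuated linear control systems.
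\end{abstract}

\section{Introduction}

The subject of this paper is the family of problems
\[
\inf_{y\in A(t,x)}\left(\int_t^T D(s-t)L(\dot y(s))\,ds+D(T-t)g(y(T))\right).\tag{P}
\]
Here $L$ and $g$ take values in $\RR^d$, $A(t,x)$ is the set of absolutely continuous arcs on $[t,T]$ issuing from $x$, and $D=\diag(D_1,\dots,D_d)$ collects the discount functions of the $d$ objectives. The infimum is taken in a complete lattice of sets and is denoted by $U(t,x)$. It describes what can be achieved by an agent who discounts from time $t$ and commits to a plan at that time.

Since Strotz \cite{Strotz} it has been known that such plans are in general revised as $t$ advances, unless the discount is exponential. This is usually taken to exclude dynamic programming for $U$, and the existing results on (P) agree with that view. For $d=1$, Rinc\'on-Zapatero \cite{RZ} obtained a Hopf-Lax formula and a dynamic programming equation containing an integral along the optimal arc. The equation is closed there at the price of putting $g$ into the Hamiltonian, and it is reduced to a standard one only for multiplicative discounts. Visetti \cite{V} treated vector costs with a common discount, building on the undiscounted theory of \cite{hv}. The Bellman principle of \cite{V} does not contain the value function at the later time, because a correction term remains inside the infimum. The Hamilton-Jacobi equation of \cite{V}, derived for smooth convex $g$, again involves the optimal arcs. Neither \cite{RZ} nor \cite{V} addresses uniqueness of solutions, and \cite{V} leaves control problems open.

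We determine exactly when $U$ obeys dynamic programming. The condition is
\[
D(\sigma)=e^{-\psi(\sigma)R},\qquad R\text{ diagonal},\quad \psi\text{ continuous, concave, nondecreasing},\quad\psi(0)=0.\tag{DI}
\]
For a common nonincreasing discount function, (DI) says that its logarithm is convex. This is \emph{decreasing impatience} in the sense of Prelec \cite{Prelec}; see also \cite{CEM}. It covers hyperbolic discounts and all mixtures of decreasing exponentials. For different nonincreasing discounts, (DI) requires in addition that their logarithms be proportional. The results are the following.
\begin{itemize}
\item Under (DI), $U$ is the value function of a time-consistent problem with an explicit Lagrangian that does not depend on $g$. It satisfies Bellman's principle with no correction term. Neither $L$ nor $g$ has to be convex (Theorem~\ref{thm:bellman}).
\item If (DI) fails, no recursion of any form is valid for all data. There are a smooth uniformly convex Lagrangian and two smooth terminal costs whose value functions coincide at some time and differ at an earlier time (Theorem~\ref{thm:necessity}).
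\item For every $C^1$ discount and strictly convex $L$, the value function solves a local Hamilton-Jacobi equation whose Hamiltonian involves neither $g$ nor the optimal arcs. The solution is unique for all data if and only if (DI) holds (Theorem~\ref{thm:hjb}).
\item For the system $\dot y=ry+u$ with $r\ge0$, the criterion is (DI) for $e^{r\sigma}D(\sigma)$. For $\dot y=\sA y+u$ with a non-scalar matrix $\sA$, the only $C^1$ discounts that qualify are the exponential ones (Theorem~\ref{thm:control}).
\end{itemize}
To our knowledge these statements are new also for $d=1$.

The mechanism is a rearrangement. Since $L$ depends only on the velocity, the order of the instants is irrelevant. What matters is how much time carries each weight $D(T-t)^{-1}D(s-t)$. Under (DI) this occupation measure increases with the horizon. The problem of a later agent is therefore a part of the problem of an earlier one, although it is not its tail. The optimal arcs of (P) remain time-inconsistent.

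Other approaches to time inconsistency change the object under study. One replaces optimal plans by equilibria \cite{Barro,Karp,EL}; in that setting Barro \cite{Barro} found an observational equivalence with constant discounting for logarithmic utility. Another recovers dynamic programming by passing to sets of vector outcomes or by letting the criterion move \cite{KMZ,KR,IZ}. Here the function $U$ is left unchanged.

Our notion of solution is that of Barron and Jensen \cite{BJ}, in a set-valued form close to the one used by Guigue \cite{Guigue} for undiscounted problems. The link between the semigroup property and the viscosity property is familiar for variational solutions of nonconvex equations \cite{Bernard,Wei,Roos}. Lemma~\ref{lem:hidden} rests on the description of Minkowski summands by inscribed translates, which is classical in convexity and mathematical morphology \cite{Schneider,Matheron}.

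\section{Preliminaries}

Let $C\subseteq\RR^d$ be a closed, convex, pointed cone with nonempty interior. Its dual cone $C^+$ also has nonempty interior. Fix $c_0\in\operatorname{int}C$ and set
\[
B^+=\{\zeta\in C^+\mid\zeta\cdot c_0=1\},\qquad \Xi=\RR^n\times B^+,\qquad \hat C=\{0\}\times C\subseteq\RR^n\times\RR^d .
\]
The base $B^+$ is compact and convex. We write $A\oplus A'=\cl(A+A')$. The family $\F(\RR^d,C)$ of sets with $A=A\oplus C$, ordered by $\supseteq$, is a complete lattice in which the infimum is the closure of the union \cite{Survey}. The image of a measure $\mu$ under a map $\beta$ is denoted by $\beta_\#\mu$, and $\mu\le\mu'$ means that $\mu'-\mu$ is a nonnegative measure. The letter $\kappa$ denotes positive constants.

For $K\subseteq\RR^n\times\RR^d$ let $K(q)=\{z\mid(q,z)\in K\}$ and
\[
\Phi_K(p,\zeta)=\sup_{(q,z)\in K}(p\cdot q-\zeta\cdot z),\qquad
k_K(q,z)=\sup_{(p,\zeta)\in\Xi}\big(p\cdot q-\zeta\cdot z-\Phi_K(p,\zeta)\big).
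\]
Suppose that $K$ is nonempty, closed and convex, that $K+\hat C=K$, and that $\Phi_K$ is finite on $\Xi$. Then
\begin{equation}\label{sep}
K=\{k_K\le0\},
\end{equation}
so $K$ is determined by $\Phi_K$. Indeed, a point outside $K$ is strictly separated from it by some $(p,-\zeta)$ with $\zeta\in C^+$. Adding to $\zeta$ a small multiple of an element of $B^+$ preserves the separation and makes $\zeta\ne0$.

\begin{definition}
Such a set $K$ is a \emph{kernel} if $\Phi_K$ is continuous on $\Xi$ and, for every $Q>0$, there are $\lambda\in\RR$ and a compact set $S\subseteq K$ such that
\begin{equation}\label{kernel}
\{|q|\le Q\}\times\{\lambda c_0\}\ \subseteq\ \{(q,z)\in K\mid |q|\le Q\}\ \subseteq\ S+\hat C .
\end{equation}
\end{definition}

A kernel has nonempty interior. Since $\Phi_K$ is bounded on $\{|p|\le N\}\times B^+$, we have
\begin{equation}\label{lower}
K(q)\subseteq(N|q|-\kappa_N)c_0+C\qquad\text{for all }q\in\RR^n,\ N\ge0.
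\end{equation}
For a Lipschitz function $g:\RR^n\to\RR^d$ define the Hopf-Lax operator
\[
\T_Kg(x)=\bigcup_{y\in\RR^n}\big(K(y-x)+g(y)\big).
\]
By \eqref{lower}, the points $y$ stay bounded along any convergent sequence in this union. Hence $\T_Kg(x)$ is closed. We also put $\T_{\hat C}g=g+C$. If $K=\B\oplus K'$, where $K'$ is a kernel or $\hat C$, the continuity of $g$ gives
\begin{equation}\label{compose}
\T_Kg(x)=\cl\bigcup_{(q,z)\in\B}\big(z+\T_{K'}g(x+q)\big).
\end{equation}

All our kernels arise from one construction. Let $m$ be a nonzero finite measure on a compact interval $\Omega$. Let $\Lambda:\Omega\times\RR^n\to\RR^d$ be continuous, with $\zeta\cdot\Lambda(\sigma,w)/|w|\to+\infty$ as $|w|\to\infty$, uniformly on $\Omega\times B^+$. Denote by $K[\Lambda,m]$ the closed convex hull of the points
\begin{equation}\label{points}
\left(\int u\,dm,\ \int\Lambda(\sigma,u(\sigma))\,m(d\sigma)+c\right),
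\end{equation}
where $c\in C$ and both $u$ and $\Lambda(\cdot,u)$ are integrable.

\begin{lemma}\label{lem:kernel}
The set $K=K[\Lambda,m]$ is a kernel and
\[
\Phi_K(p,\zeta)=\int\max_{w\in\RR^n}\big(p\cdot w-\zeta\cdot\Lambda(\sigma,w)\big)\,m(d\sigma).
\]
If $m$ has no atoms, the points \eqref{points} already form a convex set.
\end{lemma}

\begin{proof}
For $p$ bounded and $\zeta\in B^+$, all maximizers lie in a fixed ball. The maximum is therefore continuous in $(\sigma,p,\zeta)$ and is attained by a bounded Borel function of $\sigma$. This proves the formula and the continuity of $\Phi_K$. Constant functions $u$ give the first inclusion in \eqref{kernel}.

For the second, let $S_N$ be the closed convex hull of the points \eqref{points} with $|u|\le N$ and $c=0$. It is compact. Put $K^N=S_N+\hat C$. Using constant functions again, for $N\ge(Q+1)/m(\Omega)$ we obtain
\[
\Phi_K(p,\zeta)\ge\Phi_{K^N}(p,\zeta)\ge(Q+1)|p|-\kappa,\qquad \Phi_K(0,\zeta)\le\kappa,
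\]
with $\kappa$ independent of $N$. Thus, for $|q|\le Q$, the suprema defining $k_K$ and $k_{K^N}$ may be restricted to $|p|\le2\kappa$. On this set $\Phi_K=\Phi_{K^N}$ for large $N$. By \eqref{sep}, $K(q)=K^N(q)$ for $|q|\le Q$. The last assertion follows from Lyapunov's convexity theorem, as in \cite{Aumann}.
\end{proof}

\section{Variational problem with discount}

Fix $T>0$ and $n,d\ge1$. The standing hypotheses are:
\begin{itemize}
\item[(h1)] $L:\RR^n\to\RR^d$ is continuous, and its scalarizations $L_\zeta=\zeta\cdot L$ satisfy $L_\zeta(w)/|w|\to+\infty$ as $|w|\to\infty$, uniformly in $\zeta\in B^+$.
\item[(h2)] $g:\RR^n\to\RR^d$ is Lipschitz.
\item[(h3)] $D=\diag(D_1,\dots,D_d)$ has continuous positive entries on $[0,T]$, $D(0)=I$, and $D(\sigma)C=C$ for all $\sigma$.
\end{itemize}
The invariance of $C$ is automatic if the discount is common to all objectives or if $C=\RR^d_+$. It implies $D(\sigma)C^+=C^+$.

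Counterexamples will be found in a much smaller class. We call $L$ \emph{regular} if it is $C^\infty$ and $\kappa^{-1}I\le\nabla^2L_\zeta\le\kappa I$ for all $\zeta\in B^+$. We call $g$ \emph{regular} if it is $C^\infty$ and constant outside a compact set.

Let $I_t(y)$ be the vector cost in (P). Discarding the arcs for which $L(\dot y)$ is not integrable, we set
\[
U(t,x)=\inf_{y\in A(t,x)}\big(I_t(y)+C\big),
\]
and we write $U_g$ when the terminal cost has to be indicated. The following property is the least that a dynamic programming principle must provide.

\begin{definition}
For given $D$ and $L$, the value function is \emph{recursive} if, for all $0\le t<\tau<T$ and all regular $g_1,g_2$,
\[
U_{g_1}(\tau,\cdot)=U_{g_2}(\tau,\cdot)\quad\Longrightarrow\quad U_{g_1}(t,\cdot)=U_{g_2}(t,\cdot).
\]
\end{definition}

For a horizon $h\in(0,T]$ put $E_h(\sigma)=D(h)^{-1}D(\sigma)$. Let $\mu_h$ be the image under $E_h$ of Lebesgue measure on $[0,h]$. It is a measure on the diagonal matrices, which we identify with $\RR^d$. Let $K_h$ be the kernel built from $\Lambda(\sigma,w)=E_h(\sigma)L(w)$ and Lebesgue measure on $[0,h]$, and let $K_0=\hat C$. We abbreviate $\Phi_h=\Phi_{K_h}$ and $k_h=k_{K_h}$, and define
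\[
H(p,\zeta)=\max_{w\in\RR^n}\big(p\cdot w-L_\zeta(w)\big),\qquad \zeta\in C^+\setminus\{0\}.
\]

\begin{lemma}\label{lem:HL}
For $h=T-t$,
\begin{equation}\label{HL}
U(t,x)=D(h)\,\T_{K_h}g(x),\qquad
\Phi_h(p,\zeta)=\int_0^hH(p,E_h(\sigma)\zeta)\,d\sigma=\int H(p,E\zeta)\,\mu_h(dE).
\end{equation}
\end{lemma}

\begin{proof}
The case $h=0$ is clear. For $h>0$, the union of the sets $D(h)^{-1}(I_t(y)+C)$ consists of the points $z+g(x+q)$ with $(q,z)$ of the form \eqref{points}. By Lemma~\ref{lem:kernel} these pairs are dense in $K_h$. Since $g$ is continuous and $\T_{K_h}g(x)$ is closed, the first identity follows. The second is contained in Lemma~\ref{lem:kernel}.
\end{proof}

\section{Bellman's optimality principle}

In this section (DI) is assumed. Let $\rho$ be the right derivative of $\psi$ on $[0,T)$. It is nonincreasing and right-continuous, and $\rho(0)=+\infty$ is allowed. For $0<h<T$ define a probability measure $\pi_h$ on $[0,h]$ by
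\[
\pi_h([0,\sigma])=\frac{\rho(h)}{\rho(\sigma)}\quad\text{if }\rho(h)>0,\qquad\qquad \pi_h=\delta_h\quad\text{if }\rho(h)=0.
\]
It depends measurably on $h$. The next lemma shows that $\pi_h$ describes the mass added to $\mu_h$ as the horizon grows.

\begin{lemma}\label{lem:growth}
Let $f$ be continuous on $[0,\psi(T)]$. Put $f_h(\sigma)=f(\psi(h)-\psi(\sigma))$ and $F(h)=\int_0^hf_h(\sigma)\,d\sigma$. Then, for $0\le h_1<h_2\le T$,
\[
F(h_2)-F(h_1)=\int_{h_1}^{h_2}\left(\int f_h\,d\pi_h\right)dh .
\]
\end{lemma}

\begin{proof}
By uniform approximation we may take $f\in C^1$. Since $\psi$ is absolutely continuous, so are $F$ and $f_h$. For $0<\sigma<h$ we have $\rho(\sigma)\pi_h([0,\sigma])=\rho(h)$. Hence, at every $h$ where $\psi$ is differentiable,
\[
F'(h)=f(0)+\rho(h)\int_0^hf'(\psi(h)-\psi(\sigma))\,d\sigma
=f_h(h)-\int_0^hf_h'(\sigma)\,\pi_h([0,\sigma])\,d\sigma .
\]
By Fubini's theorem the last expression equals $\int f_h\,d\pi_h$.
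\end{proof}

For $0<s<T$ let $M_s$ be the kernel built from $\Lambda(\sigma,w)=D(\sigma)L(w)$ and the measure $\pi_{T-s}$. The \emph{effective Lagrangian} and the \emph{effective discount} are
\[
\hat{\mathcal L}(s,w)=M_s(w)\in\F(\RR^d,C),\qquad \hat D(t,s)=D(T-t)D(T-s)^{-1}.
\]
The effective Lagrangian depends neither on the initial time nor on $g$. The effective discount is multiplicative: $\hat D(t,s)=\hat D(t,\tau)\hat D(\tau,s)$. By Lemma~\ref{lem:kernel}, the corresponding Hamiltonian is
\begin{equation}\label{effective}
\Phi_{M_s}(p,\zeta)=\int H(p,D(\sigma)\zeta)\,\pi_{T-s}(d\sigma).
\end{equation}

\begin{theorem}\label{thm:bellman}
Assume {\rm(h1)--(h3)} and {\rm(DI)}. For all $0\le t<\tau\le T$ and $x\in\RR^n$,
\begin{equation}\label{Bell}
U(t,x)=\inf_{y\in A(t,x)}\left[\int_t^\tau\hat D(t,s)\hat{\mathcal L}(s,\dot y(s))\,ds\ \oplus\ \hat D(t,\tau)\,U(\tau,y(\tau))\right],
\end{equation}
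where the integral is an Aumann integral.
\end{theorem}

\begin{proof}
Let $\B$ be the set of points
\[
\left(\int_t^\tau u(s)\,ds,\ \int_t^\tau D(T-s)^{-1}\lambda(s)\,ds\right),
\]
where $(u,\lambda)$ is integrable and $(u(s),\lambda(s))\in M_s$ for almost every $s$. This set is convex. We claim that, for $(p,\zeta)\in\Xi$,
\[
\Phi_\B(p,\zeta)=\int_t^\tau\!\!\int H(p,E_{T-s}(\sigma)\zeta)\,\pi_{T-s}(d\sigma)\,ds .
\]
The inequality $\le$ follows from \eqref{effective}. To obtain equality, choose a bounded Borel maximizer $w(s,\sigma)$ in the definition of $H(p,E_{T-s}(\sigma)\zeta)$ and take
\[
(u(s),\lambda(s))=\int\big(w(s,\sigma),\,D(\sigma)L(w(s,\sigma))\big)\,\pi_{T-s}(d\sigma)\in M_s .
\]

For $\theta\in[0,\psi(T)]$ the matrix $e^{\theta R}$ equals $D(\sigma)^{-1}$ for some $\sigma$, so it preserves $C^+$. We may thus apply Lemma~\ref{lem:growth} to $f(\theta)=H(p,e^{\theta R}\zeta)$. Since $E_h(\sigma)=e^{(\psi(h)-\psi(\sigma))R}$, the result is
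\begin{equation}\label{summand}
\Phi_{T-t}=\Phi_\B+\Phi_{T-\tau}.
\end{equation}
By \eqref{sep}, $K_{T-t}=\B\oplus K_{T-\tau}$. Now \eqref{compose} and \eqref{HL} give
\[
U(t,x)=\cl\bigcup_{(q,z)\in\B}\big(D(T-t)z+\hat D(t,\tau)U(\tau,x+q)\big),
\]
which is \eqref{Bell}.
\end{proof}

With $\tau=T$, formula \eqref{Bell} exhibits $U$ as the value function of a time-consistent problem with the same terminal cost. It also shows that an inclusion $U_{g_1}(\tau,\cdot)\subseteq U_{g_2}(\tau,\cdot)$ persists at all earlier times.

\begin{example}
For $\psi(\sigma)=\sigma$ we have $\pi_h=\delta_0$, and \eqref{Bell} is the usual principle for the convexified Lagrangian. For the hyperbolic discounts $D_i(\sigma)=(1+\alpha\sigma)^{-R_i}$ with $\alpha>0$,
\[
\pi_h=\frac{\delta_0+\alpha\,\mathbf 1_{[0,h]}\,d\sigma}{1+\alpha h}.
\]
\end{example}

\section{Necessity of decreasing impatience}

The first step concerns two arbitrary kernels. It constructs a change of the terminal cost that is seen by one of them and not by the other.

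\begin{lemma}\label{lem:hidden}
Let $K,K'$ be kernels such that $\Phi_K-\Phi_{K'}$ is not convex on $\Xi$. Then there are regular $g_1,g_2$ with $\T_{K'}g_1=\T_{K'}g_2$ and $\T_Kg_1(0)\ne\T_Kg_2(0)$.
\end{lemma}

\begin{proof}
Write $g=-f$. For any kernel, $z\in\T_Kg(x)$ if and only if $(x,-z)+K$ meets $\graph f$. It therefore suffices to find regular $f_1,f_2$ such that $K$ meets $\graph f_2$ and misses $\graph f_1$, while every translate of $K'$ meets either both graphs or neither.

Let $\B=\{b\mid b+K'\subseteq K\}$. If $K=\B\oplus K'$, then $\Phi_K-\Phi_{K'}=\Phi_\B$ is convex. Hence there is a closed ball $\N$, centered at some $(y_0,z_0)\in K$, that is disjoint from $\B+K'$. In other words, no translate of $K'$ that meets $\N$ is contained in $K$. By \eqref{lower} we can choose a large negative multiple $z_*$ of $c_0$ such that $z_0-z_*\in C$ and $\RR^n\times\{z_*\}$ misses $K$.

\emph{Claim.} There are finitely many open balls $O_1,\dots,O_J$, disjoint from $K$, with the following property. Every translate of $K'$ that meets $\N$ contains either some $O_j$ or a set of the form $\{|y-x|\le1\}\times\{z_*\}$.

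Such a translate is $b+K'$ with $b=(y',z')-(q,z)$, $(y',z')\in\N$ and $(q,z)\in K'$. By \eqref{kernel} it contains
\[
\{|y-(y'-q)|\le1\}\times(z'-z+\lambda c_0+C)
\]
for a fixed $\lambda$. By \eqref{lower} there is $Q$ such that the second factor contains $z_*$ whenever $|q|>Q$. If $|q|\le Q$, take the compact set $S\subseteq K'$ from \eqref{kernel}. Then $b+K'\supseteq b'+K'$ for some $b'\in\N-S$. For each $b'\in\N-S$ the set $b'+K'$ meets $\N$, so it is not contained in the closed set $K$. Being the closure of its interior, it contains an open ball disjoint from $K$. The concentric ball of half the radius lies in all nearby translates. The compactness of $\N-S$ proves the claim.

Pick $(y_j,z_j)\in O_j$ so that $y_0,y_1,\dots,y_J$ are distinct. The complement of $K(y_j)$ is open. It is also connected, because each of its points can be moved in the direction $-c_0$, without leaving it, into a fixed half-space contained in it. Join $z_*=\gamma_j(0)$ to $z_j=\gamma_j(1)$ by a smooth path $\gamma_j$ in this complement. Choose $\delta>0$ so small that:
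\begin{itemize}
\item the balls $\{|y-y_j|\le\delta\}$, $0\le j\le J$, are disjoint, and their total volume is less than that of the unit ball;
\item $(y,\gamma_j(\theta))\notin K$ for $|y-y_j|\le\delta$, $\theta\in[0,1]$ and $j\ge1$;
\item $(y,z_0)\in\N$ for $|y-y_0|\le\delta$.
\end{itemize}
Let $\vartheta:\RR^n\to[0,1]$ be smooth, supported in $\{|y|<\delta\}$, with $\vartheta(0)=1$. Define
\[
f_1(y)=z_*+\sum_{j=1}^J\big(\gamma_j(\vartheta(y-y_j))-z_*\big),\qquad
f_2(y)=f_1(y)+\vartheta(y-y_0)(z_0-z_*).
\]
Then $\graph f_1$ misses $K$, and $\graph f_2$ contains $(y_0,z_0)\in K$. By the claim, every translate of $K'$ that meets $\N$ meets $\graph f_1$.

Since $f_2-f_1$ takes values in $C$, a translate that meets $\graph f_1$ meets $\graph f_2$. Conversely, let a translate contain $(y,f_2(y))$ with $f_2(y)\ne f_1(y)$. Then $|y-y_0|\le\delta$ and $z_0-f_2(y)\in C$. The translate thus contains $(y,z_0)\in\N$, and so it meets $\graph f_1$.
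\end{proof}

\begin{lemma}\label{lem:proj}
If the value function is recursive for every regular $L$, then $\beta_\#\mu_h$ is nondecreasing in $h$ for every linear functional $\beta$ on $\RR^d$.
\end{lemma}

\begin{proof}
Let $0<h_1<h_2\le T$. By \eqref{HL} and Lemma~\ref{lem:hidden}, $\Phi_{h_2}-\Phi_{h_1}$ is convex for every regular $L$. Fix a unit vector $v\in\RR^n$ and $b\in\RR^d$. Let $\ell_\epsilon$ be the convex conjugate of $\ell_\epsilon^*(p)=\sqrt{\epsilon^2+(p\cdot v)^2}+\epsilon|p|^2$. The Lagrangian $L(w)=(w\cdot v)b+\ell_\epsilon(w)c_0$ is regular, and
\begin{equation}\label{test}
H(p,\zeta)=(\zeta\cdot c_0)\,\ell_\epsilon^*\!\left(\frac{p-(\zeta\cdot b)v}{\zeta\cdot c_0}\right)\longrightarrow|p\cdot v-\zeta\cdot b|
\end{equation}
locally uniformly as $\epsilon\to0$. Hence, with $\beta(E)=E\zeta\cdot b$, the function
\[
\theta\longmapsto\int|\theta-\beta(E)|\,(\mu_{h_2}-\mu_{h_1})(dE)
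\]
is convex. Its second distributional derivative is $2\beta_\#(\mu_{h_2}-\mu_{h_1})$. Since $C^+$ has interior points, $\zeta\in B^+$ can be chosen with all components nonzero. Varying $b$ then produces every $\beta$.
\end{proof}

It remains to recover (DI) from these projections. The weight $e^{r(h-\sigma)}$ below is included for use in Section~\ref{sec:control}.

\begin{lemma}\label{lem:scalar}
Let $r\in\RR$, and let $\phi:[0,T]\to\RR$ be continuous with $\phi(0)=0$. Let $m_h$ be the image of the measure $e^{r(h-\sigma)}d\sigma$ on $[0,h]$ under $\sigma\mapsto\phi(h)-\phi(\sigma)$. If $m_h$ is nondecreasing in $h$, then $\phi$ or $-\phi$ is nondecreasing and concave.
\end{lemma}

\begin{proof}
For $h>0$ the support of $m_h$ is $[-b(h),a(h)]$, where
\[
a(h)=\phi(h)-\min_{[0,h]}\phi,\qquad b(h)=\max_{[0,h]}\phi-\phi(h).
\]
Thus $a$ and $b$ are continuous and nondecreasing, and they vanish at $0$. Suppose that the set where both are positive is nonempty. It is then an interval $(h_0,T]$. The running minimum and maximum of $\phi$ are constant on it, so $a+b$ is constant, and so are $a$ and $b$. By continuity both are positive at $h_0$, a contradiction. Hence $a\equiv0$ or $b\equiv0$, and $\phi$ is monotone. We may assume that it is nondecreasing and not zero.

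Let $h_*$ be the first time at which $\phi=\phi(T)$. Suppose that $\phi$ is constant on a nontrivial interval ending at $h_1<h_*$. Then $m_h(\{0\})\ge m_{h_1}(\{0\})>0$ for all $h\ge h_1$. Uncountably many level sets of $\phi$ would have positive measure, which is impossible. So $\phi$ is strictly increasing on $[0,h_*]$, with a continuous inverse $\chi$. For $0<\eta\le\theta\le\phi(T)$,
\[
m_{\chi(\theta)}([0,\eta])=\int_0^{\chi(\theta)-\chi(\theta-\eta)}e^{rs}\,ds .
\]
Therefore $\chi(\theta)-\chi(\theta-\eta)$ is nondecreasing in $\theta$. It follows that $\chi$ is midpoint convex, hence convex. So $\phi$ is concave on $[0,h_*]$ and constant afterwards.
\end{proof}

An inequality between all one-dimensional projections does not in general imply an inequality between the measures. For measures carried by curves, the following substitute is enough.

\begin{lemma}\label{lem:curve}
Let $\delta_j=2^{-j}$, and let $\nu,\nu_j$ be finite measures on $\RR^l$, with $\nu$ carried by a curve $\Gamma$ of finite length. Assume that $\beta_\#\nu\le\beta_\#\nu_j$ for all linear functionals $\beta$, and that $\nu_j(\RR^l)-\nu(\RR^l)\le\kappa\delta_j$. Then $\dist(X,\supp\nu_j)=o(\delta_j)$ for $\nu$-almost every $X$.
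\end{lemma}

\begin{proof}
Every value of the Fourier transform of $\nu_j-\nu$ is the integral of $e^{-i\theta}$ against one of the nonnegative measures $\beta_\#(\nu_j-\nu)$. Its modulus is thus at most $\kappa\delta_j$. Let $\epsilon=\delta_j^{3/2}$, and let $\eta_\epsilon$ be a standard mollifier supported in the ball of radius $\epsilon$. Plancherel's theorem gives
\[
\|(\nu_j-\nu)*\eta_\epsilon\|_{L^2}\le\kappa\delta_j\epsilon^{-l/2}.
\]
Let $Z_j=\{X\in\Gamma\mid\dist(X,\supp\nu_j)>2\epsilon\}$. Its $\epsilon$-neighborhood $Z_j^\epsilon$ has volume at most $\kappa\epsilon^{l-1}$, and $\nu_j*\eta_\epsilon$ vanishes there. By the Cauchy-Schwarz inequality,
\[
\nu(Z_j)\le\int_{Z_j^\epsilon}(\nu-\nu_j)*\eta_\epsilon\le\kappa\delta_j\epsilon^{-1/2}=\kappa\delta_j^{1/4}.
\]
The Borel-Cantelli lemma concludes the proof.
\end{proof}

\begin{proposition}\label{prop:clock}
Let $\tilde D$ satisfy {\rm(h3)} and let $r\in\RR$. Let $\tilde\mu_h$ be the image of $e^{r(h-\sigma)}d\sigma$ on $[0,h]$ under $\sigma\mapsto\tilde D(h)^{-1}\tilde D(\sigma)$. If $\beta_\#\tilde\mu_h$ is nondecreasing in $h$ for every linear $\beta$, then $\tilde D$ satisfies {\rm(DI)}.
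\end{proposition}

\begin{proof}
Put $\phi_i=-\log\tilde D_i$ and $\phi=(\phi_1,\dots,\phi_d)$. Taking coordinate functionals and using Lemma~\ref{lem:scalar}, we see that each $\phi_i$ is, up to sign, nondecreasing and concave. In particular $\phi$ is absolutely continuous, and $\tilde\mu_h$ is carried by a curve of finite length.

Let $h\in(0,T)$ be a point where $\phi'(h)$ exists and is nonzero, say $\phi_1'(h)\ne0$. Then $\phi_1$ is strictly monotone on $[0,h']$ for some $h'>h$, and $\phi_1'\ne0$ almost everywhere on $(0,h)$. Apply Lemma~\ref{lem:curve} to $\tilde\mu_h$ and $\tilde\mu_{h+\delta_j}$, for large $j$, and take logarithms. For almost every $\sigma\in(0,h)$ we obtain $\sigma_j\in[0,h+\delta_j]$ with
\[
\phi(h+\delta_j)-\phi(\sigma_j)=\phi(h)-\phi(\sigma)+o(\delta_j),
\]
that is,
\[
\phi(\sigma_j)-\phi(\sigma)=\delta_j\big(\phi'(h)+o(1)\big).
\]
The first component shows that $\sigma_j\to\sigma$ and that $\sigma_j\ne\sigma$ for large $j$. For almost every $\sigma$ the left-hand side is $(\sigma_j-\sigma)(\phi'(\sigma)+o(1))$ with $\phi'(\sigma)\ne0$. Thus $\phi'(\sigma)$ is parallel to $\phi'(h)$ for almost every $\sigma<h$.

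It follows that all nonzero values of $\phi'$ are parallel, so $\phi$ takes its values in a line. If some $\phi_i$ is not identically zero, (DI) holds with $\psi=|\phi_i|$. Otherwise it holds with $R=0$.
\end{proof}

\begin{theorem}\label{thm:necessity}
Let $D$ satisfy {\rm(h3)}. In any dimensions $n,d\ge1$, the value function is recursive for every regular Lagrangian if and only if {\rm(DI)} holds.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{Bell}. Necessity follows from Lemma~\ref{lem:proj} and Proposition~\ref{prop:clock} with $r=0$.
\end{proof}

\begin{example}
Let $C=\RR^2_+$, $D_1(\sigma)=e^{-\sigma}$ and $D_2(\sigma)=(1+\sigma)^{-1}$. Each objective alone satisfies Bellman's principle for every Lagrangian. For some regular Lagrangian, however, the joint value function is not recursive.
\end{example}

\begin{remark}
In \cite{RZ,V} the discount is a scalar factor $d_t(s)$, positive and continuous in $s$, which need not be a function of $s-t$. Let $\mu^t$ be the image of Lebesgue measure on $[t,T]$ under $s\mapsto d_t(s)/d_t(T)$. Then the value function is recursive for every regular $L$ if and only if $\mu^t\ge\mu^\tau$ whenever $t<\tau$. Necessity is proved exactly as in Lemma~\ref{lem:proj}. For sufficiency use \eqref{compose} with $\B=K[\Lambda,\mu^t-\mu^\tau]$ and $\Lambda(e,w)=eL(w)$.
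\end{remark}

\section{The Hamilton-Jacobi-Bellman equation}

Condition (DI) is not a standing assumption here. We add instead:
\begin{itemize}
\item[(h4)] $D$ is of class $C^1$;
\item[(h5)] $L_\zeta$ is strictly convex for every $\zeta\in B^+$.
\end{itemize}
The maximizer $w(p,\zeta)$ in $H(p,\zeta)$ is then unique and continuous. Let $P=-D'D^{-1}$ be the matrix of discount rates, and define
\begin{align*}
\hat H(t,p,\zeta)&=H(p,\zeta)+\int_0^{T-t}\zeta\cdot\big(P(\sigma)-P(T-t)\big)D(\sigma)L\big(w(p,D(\sigma)\zeta)\big)\,d\sigma,\\
G(t,p,\zeta)&=\hat H\big(t,p,D(T-t)^{-1}\zeta\big).
\end{align*}
Both functions are continuous and positively homogeneous in $(p,\zeta)$, and they depend only on $L$ and $D$.

\begin{lemma}\label{lem:G}
One has $\partial_h\Phi_h(p,\zeta)=G(T-h,p,\zeta)$. Under {\rm(DI)}, the function $G(t,\cdot,\cdot)$ is convex, and $\hat H(t,\cdot,\cdot)=\Phi_{M_t}$ for $0<t<T$.
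\end{lemma}

\begin{proof}
Along a $C^1$ curve $\zeta(\theta)$ in $C^+\setminus\{0\}$, the envelope theorem gives
\[
\frac{d}{d\theta}H(p,\zeta(\theta))=-\zeta'(\theta)\cdot L\big(w(p,\zeta(\theta))\big).
\]
Put $\xi=D(h)^{-1}\zeta$ and $\lambda(\sigma)=D(\sigma)L(w(p,D(\sigma)\xi))$. Then
\begin{align*}
\partial_h\Phi_h(p,\zeta)&=H(p,D(h)\xi)-\int_0^h\xi\cdot P(h)\lambda(\sigma)\,d\sigma,\\
H(p,D(h)\xi)&=H(p,\xi)+\int_0^h\xi\cdot P(\sigma)\lambda(\sigma)\,d\sigma .
\end{align*}
This proves the first assertion. Under (DI) the increments of $\Phi_h$ are convex by \eqref{summand}, so $G$ is convex. If $R=0$, then $\hat H=H=\Phi_{M_t}$. Otherwise $\psi$ and $f(\theta)=H(p,e^{\theta R}\zeta)$ are $C^1$, and the identity $\hat H=\Phi_{M_t}$ is the formula for $F'(h)$ in the proof of Lemma~\ref{lem:growth}.
\end{proof}

Let $W:[0,T]\times\RR^n\to\F(\RR^d,C)$, $0<t<T$ and $z\in W(t,x)$. A triple $(a,p,\zeta)$ with $\zeta\in C^+\setminus\{0\}$ is a \emph{subgradient} of $W$ at $(t,x,z)$ if
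\[
\zeta\cdot(z'-z)\ge a(t'-t)+p\cdot(x'-x)-o(|t'-t|+|x'-x|+|z'-z|)\qquad\text{for }z'\in W(t',x').
\]

\begin{definition}
Put $\tilde W(t,x)=D(T-t)^{-1}W(t,x)$. The function $W$ is a \emph{solution} with terminal cost $g$ if $W(T,\cdot)=g+C$, if $\tilde W$ is Lipschitz in the sense that
\[
\tilde W(t,x)+\kappa(|t-t'|+|x-x'|)c_0\subseteq\tilde W(t',x')\qquad\text{for all }t,t',x,x',
\]
and if every subgradient of $W$ at every $(t,x,z)$ satisfies
\begin{equation}\label{HJB}
a=\hat H(t,-p,\zeta)+\zeta\cdot P(T-t)z .
\end{equation}
\end{definition}

For $d=1$ and $W=[v,+\infty)$, equation \eqref{HJB} reads
\[
-v_t+\hat H(t,-\nabla v,1)+P(T-t)v=0 .
\]

In general we pass to a real function by the nonlinear scalarization of \cite{GW}. The \emph{gauge} of $W$ is
\[
\omega(t,x,z)=\min\{\lambda\in\RR\mid z+\lambda c_0\in\tilde W(t,x)\}.
\]
It determines $W$. Given the terminal condition, $\tilde W$ is Lipschitz if and only if $\omega$ is finite and Lipschitz. The gauge is nonincreasing along $C$, and $\omega(t,x,z+\lambda c_0)=\omega(t,x,z)-\lambda$. So every element of its Fr\'echet subdifferential $\partial^-\omega$ has the form $(a,p,-\zeta)$ with $\zeta\in B^+$.

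By the chain rule, $(a,p,\zeta)$ is a subgradient of $W$ at $(t,x,z)$ if and only if
\[
\big(a-\zeta\cdot P(T-t)z,\ p,\ D(T-t)\zeta\big)
\]
is a subgradient of $\tilde W$ at $(t,x,D(T-t)^{-1}z)$. Moreover, with $c_0$ as vertical direction, the graph of $\tilde W$ is the epigraph of the restriction of $\omega$ to $\{z\perp c_0\}$. Fr\'echet normals to an epigraph correspond to Fr\'echet subgradients \cite[Theorem 8.9]{RW}. Hence, for Lipschitz $\omega$, equation \eqref{HJB} is equivalent to
\begin{equation}\label{gauge}
a=G(t,-p,\zeta)\qquad\text{for all }(a,p,-\zeta)\in\partial^-\omega(t,x,z),\quad 0<t<T .
\end{equation}

\begin{proposition}\label{prop:exist}
Under {\rm(h1)--(h5)}, the value function $U$ is a solution.
\end{proposition}

\begin{proof}
By \eqref{sep} and \eqref{HL}, the gauge of $U$ satisfies, for $h=T-t>0$,
\[
\omega(t,x,z)=\min_{q\in\RR^n}k_h(q,z-g(x+q)),\qquad \omega(T,x,z)=\max_{\zeta\in B^+}\zeta\cdot(g(x)-z).
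\]
It is Lipschitz in $(x,z)$, uniformly in $t$. For every $N\ge0$ we have $\Phi_h\ge h(N|p|-\kappa_N)$ on $\Xi$, and $\Phi_h\le\kappa_Nh$ when $|p|\le N$. Since $g$ is Lipschitz, these bounds give
\[
k_h(0,z-g(x))\le\omega(T,x,z)+\kappa h,\qquad k_h(q,z-g(x+q))\ge\omega(T,x,z)+|q|-\kappa h .
\]
Hence $|\omega(t,\cdot)-\omega(T,\cdot)|\le\kappa h$, and the minimizers $q$ are uniformly bounded. For $q$ bounded and $h$ bounded away from $0$, the supremum defining $k_h$ can be restricted to a fixed compact subset of $\Xi$. By Lemma~\ref{lem:G}, $\omega$ is therefore locally Lipschitz for $t<T$.

Let $(a,p,-\zeta)\in\partial^-\omega(t,x,z)$ with $0<t<T$. Let $q$ be a minimizer and $y=x+q$. The function
\[
(t',x',z')\longmapsto k_{T-t'}(y-x',z'-g(y))
\]
touches $\omega$ from above at $(t,x,z)$, so it has the same subgradient. Locally it is a maximum, over a compact index set, of $C^1$ functions that are jointly continuous together with their gradients. The subdifferential of such a maximum is the convex hull of the active gradients \cite[Theorem 10.31]{RW}. Thus there is a finite convex combination
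\[
(a,-p,\zeta)=\sum_j\lambda_j\big(G(t,p_j,\zeta_j),p_j,\zeta_j\big)
\]
in which each $(p_j,\zeta_j)$ attains the supremum in $k_h(q,z-g(y))$. The function
\[
\Delta(h')=\sum_j\lambda_j\Phi_{h'}(p_j,\zeta_j)-\Phi_{h'}(-p,\zeta)
\]
is nonnegative, because $\Phi_{h'}$ is convex. It vanishes at $h'=h$, because the $(p_j,\zeta_j)$ are maximizers. Hence $\Delta'(h)=0$, which is \eqref{gauge}.

Finally, \eqref{gauge} and the bound on $\nabla_{x,z}\omega$ show that $\omega_t$ is essentially bounded. So $\omega$ is Lipschitz on $[0,T]\times\RR^{n+d}$.
\end{proof}

Extend $G$ continuously to $[0,T]\times\RR^{n+d}$ by composing it with the projection onto $\Xi$, and consider
\begin{equation}\label{visc}
-\omega_t+G(t,-\nabla_{x,z}\omega)=0 .
\end{equation}
We use the standard uniqueness theorem for a continuous Hamiltonian that does not depend on the space variable: two Lipschitz viscosity solutions that agree at the final time coincide \cite{CL,Ishii}.

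\begin{theorem}\label{thm:hjb}
Let $D$ satisfy {\rm(h3)} and {\rm(h4)}. The following are equivalent.
\begin{itemize}
\item[(i)] Condition {\rm(DI)} holds.
\item[(ii)] For all $L,g$ satisfying {\rm(h1), (h2), (h5)}, the value function is the only solution of \eqref{HJB} with terminal cost $g$.
\item[(iii)] For all such $L,g$, the gauge of the value function is a viscosity solution of \eqref{visc}.
\end{itemize}
If {\rm(DI)} fails, then {\rm(ii)} and {\rm(iii)} already fail for regular data.

Moreover, with or without {\rm(DI)}, if all the functions $\zeta\cdot g$, $\zeta\in B^+$, are convex, then $U$ is the only solution $W$ such that $\graph W(t,\cdot)$ is convex for every $t$.
\end{theorem}

\begin{proof}
Let $\omega$ be the gauge of a solution. By \eqref{gauge} it is a viscosity supersolution. Let $(a,\xi)$ be a Fr\'echet supergradient at $(t,X)$, where $X=(x,z)$. Since $\omega$ is Lipschitz, $(a,\xi)$ is a convex combination of limits $(a_j,\xi_j)$ of gradients at nearby points. These satisfy $-\xi_j\in\Xi$ and $a_j=G(t,-\xi_j)$.

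Under (DI), the convexity of $G$ gives $a\ge G(t,-\xi)$. Thus the gauge of every solution is a viscosity solution. Together with Proposition~\ref{prop:exist}, this proves (ii) and (iii).

Suppose next that every $\graph W(t,\cdot)$ is convex, that is, every $\omega(t,\cdot)$ is convex. Having a supergradient at $X$, the function $\omega(t,\cdot)$ is differentiable there. Each $\xi_j$ is a subgradient of $\omega(t,\cdot)$ at $X$, so $\xi_j=\xi$ and $a=G(t,-\xi)$. Again $\omega$ is a viscosity solution. If all $\zeta\cdot g$ are convex, then $k_h(q,z-g(x+q))$ is jointly convex in $(q,x,z)$, so $U$ belongs to this class. This proves the last assertion.

Finally, let (DI) fail. Theorem~\ref{thm:necessity} provides regular $L,g_1,g_2$ and times $0\le t<\tau<T$ such that the gauges $\omega_1,\omega_2$ of the two value functions agree at time $\tau$ and differ at time $t$. They cannot both be viscosity solutions on $(0,\tau)$, so (iii) fails.

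Let $W=U_{g_1}$ on $[\tau,T]$ and $W=U_{g_2}$ on $[0,\tau]$. Its gauge $\omega$ is Lipschitz and satisfies \eqref{gauge} at all times other than $\tau$. Let $(a,\xi)\in\partial^-\omega(\tau,X)$. Choose $\varphi\in C^1$ with gradient $(a,\xi)$ at $(\tau,X)$ such that $\omega-\varphi$ has a strict local minimum there. For small $\eta>0$, the function $\omega-\varphi+\eta/|s-\tau|$ has a local minimum point on each side of $\{s=\tau\}$, and these points can be chosen to tend to $(\tau,X)$ as $\eta\to0$. At them, \eqref{gauge} gives
\[
\varphi_t\pm\frac{\eta}{(s-\tau)^2}=G(s,-\nabla\varphi),
\]
with the plus sign for $s>\tau$. In the limit we obtain both $a\le G(\tau,-\xi)$ and $a\ge G(\tau,-\xi)$. So $W$ is a solution with terminal cost $g_1$ that differs from $U_{g_1}$, and (ii) fails.
\end{proof}

\section{Linear control systems}\label{sec:control}

Let $\sA$ be an $n\times n$ matrix. We now consider the system $\dot y=\sA y+u$ with $u\in\RR^n$, and replace $L(\dot y)$ by $L(u)$ in (P). Only (h1)--(h3) are assumed. The case $\sA=rI$ gives the dynamics of the consumption-saving model with interest rate $r$.

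Let $K_h$ now be built from $\Lambda(\sigma,w)=E_h(\sigma)L(e^{-(h-\sigma)\sA}w)$. Variation of constants and the proof of Lemma~\ref{lem:HL} give
\begin{equation}\label{HLA}
U(T-h,x)=D(h)\,\T_{K_h}g(e^{h\sA}x),\qquad
\Phi_h(p,\zeta)=\int_0^hH\big(e^{(h-\sigma)\sA^{\top}}p,E_h(\sigma)\zeta\big)\,d\sigma .
\end{equation}
If $D(\sigma)=e^{-\sigma R}$, the classical Bellman principle applies, so we exclude this case.

\begin{theorem}\label{thm:control}
Assume that $D$ is not exponential.
\begin{itemize}
\item[(i)] Let $\sA=rI$. The value function is recursive for every regular $L$ if and only if $\tilde D(\sigma)=e^{r\sigma}D(\sigma)$ satisfies {\rm(DI)} and, with the corresponding measures $\pi_h$, the function
\[
\Theta_h(\sigma)=e^{-r\sigma}\pi_h((\sigma,h])
\]
is nonincreasing on $[0,h)$ for almost every $h$. The second requirement is automatic for $r\ge0$.

When both hold, let $\pi_h^r$ be the probability measure on $[0,h]$ with tail function $\Theta_h$. Then \eqref{Bell} holds for all $L,g$, with $\dot y-ry$ in place of $\dot y$ and with $M_s$ built from $\tilde D(\sigma)L(w)$ and $\pi^r_{T-s}$.
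\item[(ii)] If $\sA$ is not a multiple of the identity and $D$ is $C^1$, there is a regular $L$ for which the value function is not recursive.
\end{itemize}
\end{theorem}

\begin{proof}
(i) By homogeneity, $\Phi_h(p,\zeta)=\int H(p,E\zeta)\,\tilde\mu_h(dE)$, with $\tilde\mu_h$ as in Proposition~\ref{prop:clock}. If the value function is recursive for all regular $L$, the proof of Lemma~\ref{lem:proj} shows that all projections of $\tilde\mu_h$ are nondecreasing. Hence $\tilde D$ satisfies (DI).

Assume from now on that $\tilde D=e^{-\psi R}$ satisfies (DI). Since $D$ is not exponential, $R\ne0$ and $\psi\not\equiv0$. For $f\in C^1$ put $F(h)=\int_0^he^{r(h-\sigma)}f_h(\sigma)\,d\sigma$, with $f_h$ as in Lemma~\ref{lem:growth}. The computation in that lemma and an integration by parts give, wherever $\psi$ is differentiable,
\begin{equation}\label{Fr}
\begin{aligned}
F'(h)&=f_h(h)+rF(h)-\int_0^he^{r(h-\sigma)}f_h'(\sigma)\,\pi_h([0,\sigma])\,d\sigma\\
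&=e^{rh}\left[f_h(0)+\int_0^h\Theta_h(\sigma)f_h'(\sigma)\,d\sigma\right].
\end{aligned}
\end{equation}

If $\Theta_h$ is nonincreasing, the bracket equals $\int f_h\,d\pi_h^r$. Integrating in $h$ and approximating, we may take $f(\theta)=H(p,e^{\theta R}\zeta)$. This yields
\[
\Phi_{h_2}(p,\zeta)-\Phi_{h_1}(p,\zeta)=\int_{h_1}^{h_2}\Phi_{M_{T-h}}\big(e^{rh}p,D(h)^{-1}\zeta\big)\,dh .
\]
The proof of Theorem~\ref{thm:bellman} now applies, with $\int_t^\tau e^{r(T-s)}u(s)\,ds$ as the first component of the points of $\B$.

Conversely, in the recursive case, projection on a coordinate with $R_i\ne0$ shows that $F$ is nondecreasing whenever $f\ge0$. Take in \eqref{Fr} smooth functions $f\ge0$ supported in $(0,\psi(h))$, and use $\psi(\sigma)$ as the variable of integration. Since $\Theta_h$ is right-continuous, it follows that $\Theta_h$ is nonincreasing on $[0,\min\{h,h_*\})$, where $h_*>0$ is the first maximum point of $\psi$. If $h>h_*$, then $\Theta_h(\sigma)=e^{-r\sigma}$ on $[0,h)$, and the monotonicity extends to this whole interval.

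(ii) Suppose that the value function is recursive for every regular $L$. Choose a unit vector $v$ such that $v$ and $\sA v$ are independent. Fix an index $i$ and set
\[
\varrho=-\frac{D_i'}{D_i},\qquad X_h(\sigma)=\frac{D_i(h)}{D_i(\sigma)}\,e^{(h-\sigma)\sA}v .
\]
Let $\nu_h$ be the image under $X_h$ of the measure $D_i(h)^{-1}D_i(\sigma)\,d\sigma$ on $[0,h]$. Use Lemma~\ref{lem:hidden}, \eqref{HLA} and \eqref{test}, with $b$ a multiple of the $i$-th coordinate vector. For $h_1<h_2$ we find that
\[
(p,\theta)\longmapsto\int|p\cdot X-\theta|\,(\nu_{h_2}-\nu_{h_1})(dX)
\]
is convex in $p$ for every $\theta\in\RR$. Being positively homogeneous, it is jointly convex on each of the half-spaces $\theta>0$ and $\theta<0$. Differentiating twice in $\theta$, we see that the image of $\nu_{h_2}-\nu_{h_1}$ under $X\mapsto p\cdot X$ is nonnegative outside the origin.

Work in the linear span of the vectors $e^{s\sA}v$. For $p\ne0$ in this space, $s\mapsto p\cdot e^{s\sA}v$ is a nonzero analytic function, so the image measure has no atom at the origin. Thus Lemma~\ref{lem:curve} applies. Fix $h\in(0,T)$. For almost every $\sigma\in(0,h)$ there are $\sigma_j\in[0,h+\delta_j]$ with
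\begin{equation}\label{close}
X_{h+\delta_j}(\sigma_j)=X_h(\sigma)+o(\delta_j).
\end{equation}
Along a subsequence $\sigma_j\to\sigma_*\in[0,h]$, and $X_h(\sigma_*)=X_h(\sigma)=:X$.

We have $\partial_hX_h(\sigma)=(\sA-\varrho(h))X_h(\sigma)$ and $\partial_\sigma X_h(\sigma)=-(\sA-\varrho(\sigma))X_h(\sigma)$. Expanding \eqref{close} at $(h,\sigma_*)$ gives
\[
\delta_j(\sA-\varrho(h))X-(\sigma_j-\sigma_*)(\sA-\varrho(\sigma_*))X=o(\delta_j+|\sigma_j-\sigma_*|).
\]
So $(\sA-\varrho(h))X$ and $(\sA-\varrho(\sigma_*))X$ are linearly dependent. Since $X$ and $\sA X$ are independent, $\varrho(\sigma_*)=\varrho(h)$.

If $\varrho(\sigma)\ne\varrho(\sigma_*)$, the curve $X_h$ crosses itself at the pair $(\sigma,\sigma_*)$ with independent tangent vectors. Such pairs are isolated, so there are at most countably many. Therefore $\varrho(\sigma)=\varrho(h)$ for almost every $\sigma<h$. As $h$ and $i$ were arbitrary, $D$ is exponential, a contradiction.
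\end{proof}

For a common $C^1$ discount whose rate stays above the interest rate $r\ge0$, the criterion in (i) is again decreasing impatience. If the rate stays below $r$, the criterion is reversed: the rate must be nondecreasing.

\section{Conclusions}

In problem (P), consistency of the optimal plans and recursiveness of the optimal values are different properties. The first singles out exponential discounting. The second singles out decreasing impatience, on a clock shared by all the objectives. For smooth discounts the same condition decides whether the Hamilton-Jacobi equation characterizes the value function for arbitrary terminal costs.

Theorem~\ref{thm:control} shows that the phenomenon survives an interest rate but not a general linear drift. We have not treated running costs that depend on the state, systems with fewer controls than states, or stochastic dynamics. It would be interesting to know which of these admit a comparable rearrangement of time.

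\end{document}
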